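# A ROUNDING PROOF OF THE CONVEX HULL OF A BINARY-EXPANDED BILINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x\in[0,a]$ be continuous and $y\in\{0,\dots,b\}$ be integer, where $a>0$ and $b\ge1$ is an integer. Gupte, Ahmed, Cheon, and Dey determined the convex hull of the set obtained from $w=xy$ by writing $y$ in binary and linearizing. We give a short, self-contained proof of their theorem. It rests on one observation: rounding a single coordinate down and all the others up keeps every tight cover inequality tight. The proof uses no total unimodularity, classification of minimal covers, or disjunctive programming. A variant of the rounding recovers the known convex hull of the integer points of a box that satisfy a lexicographic upper bound.

**Key words.** bilinear terms, binary expansion, convex hull, cover inequalities, lexicographic order

**AMS subject classifications.** 90C11, 90C57, 52B12

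## 1. Introduction.

For a real number $a>0$ and an integer $b\ge 1$, consider the constraint

$$
w=xy,\qquad 0\le x\le a,\qquad y\in\{0,1,\dots,b\}. \tag{1.1}
$$

Expanding $y$ in binary and linearizing the product of $x$ with each digit turns (1.1) into a mixed integer linear set $\mathcal B$. The main theorem of Gupte, Ahmed, Cheon, and Dey [7, Corollary 3.5] is a complete linear description of $\operatorname{conv}(\mathcal B)$.

Their proof has three parts. They identify all minimal covers of the knapsack formed by the digits of $y$. They invoke a theorem of Laurent and Sassano [9], by which these covers describe the knapsack polytope. Finally, they bring in $x$ by disjunctive programming [2] and projection.

The knapsack polytope has been studied several times [4, 5, 8, 10]. The shortest earlier proofs of its description known to us are those of Kaibel and Mechtel [8, Theorem 1] and of Dash, Günlük, and Hildebrand [5, Proposition 4]. They observe that the cover inequalities form an interval matrix. They then use the theorems that interval matrices are totally unimodular and that totally unimodular systems with integer data define integral polyhedra, and they match the binary solutions of the system with the knapsack points. A lifting step is still needed to reach $\operatorname{conv}(\mathcal B)$. Generalizations to nonbinary digits appear in [1, 3, 6].

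Our purpose is to replace this chain of results by a single rounding. From a vertex of the proposed polytope we construct a point of $\mathcal B$ at which all the constraints tight at the vertex are again tight. The two points must then coincide. The only background needed is the following basic fact [11, Chapter 8].

> **(V)** A bounded polyhedron is the convex hull of its vertices, and each vertex is the only point that satisfies with equality all the constraints tight at that vertex.

The results proved here are known, and the contribution is the rounding argument. Proving integrality through tight constraints is a standard device. The index at which we round down is the usual one for lexicographic comparison, and it also underlies the block decomposition in [8]. Integer points of the shape produced by the rounding are shown to lie on the relevant faces in [6, Proposition 6]. Viewing the inequalities as products with $x$ and $a-x$ follows [7] and the reformulation-linearization technique [12].

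Section 2 defines $\mathcal B$, and section 3 contains the whole proof. Section 4, which is not needed for the main theorem, treats nonbinary digits. Section 5 concludes.

Throughout, $\operatorname{conv}(\cdot)$ is the convex hull and $N:=\{1,\dots,k\}$. A constraint is *tight* at a point if it holds there with equality. Empty sums are zero.

## 2. MILP formulation.

Put $k:=\lfloor\log_2 b\rfloor+1$ and

$$
\sigma(z):=\sum_{i\in N}2^{i-1}z_i,\qquad \mathcal K:=\{z\in\{0,1\}^k:\ \sigma(z)\le b\}.
$$

The binary reformulation of (1.1) is

$$
\begin{aligned}
\mathcal B:=\{(x,y,w,z,v):\ & z\in\mathcal K,\quad y=\sigma(z),\quad w=\sigma(v),\\
& v_i\ge0,\ \ v_i\le az_i,\ \ v_i\le x,\ \ v_i\ge x+az_i-a,\quad i\in N\}.
\end{aligned}
$$

For $z_i\in\{0,1\}$, the four inequalities with index $i$ say exactly that $0\le x\le a$ and $v_i=xz_i$. Hence $\mathcal B$ consists of the points

$$
q(x,z):=\bigl(x,\ \sigma(z),\ x\sigma(z),\ z,\ xz\bigr),\qquad x\in[0,a],\ z\in\mathcal K. \tag{2.1}
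$$

## 3. Facets of $\operatorname{conv}(\mathcal B)$.

Let $\beta\in\{0,1\}^k$ be the vector of binary digits of $b$, so that $\sigma(\beta)=b$. Define

$$
I:=\{i\in N:\beta_i=1\},\qquad I_j:=\{i\in I: i>j\},\qquad C_j:=\{j\}\cup I_j .
$$

We work with the following homogeneous system in $(r,p)\in\Re\times\Re^k$:

$$
\begin{aligned}
0\le p_i&\le r, && i\in N &&\text{(bounds)},\\
\sum_{i\in C_j}(r-p_i)&\ge r, && j\in N\setminus I &&\text{(cover } j).
\end{aligned}
\tag{3.1}
$$

### 3.1. Rounding result.

**Proposition 3.1.** *If $(1,u)$ satisfies (3.1), then there is a $\zeta\in\mathcal K$ such that every inequality of (3.1) that is tight at $(1,u)$ is tight at $(1,\zeta)$.*

*Proof.* If $u=\beta$, take $\zeta=\beta$. Otherwise let $\ell$ be the largest index with $u_\ell\ne\beta_\ell$. If $\ell\notin I$, cover $\ell$ would read $1-u_\ell\ge1$ and force $u_\ell=0=\beta_\ell$. Hence $\ell\in I$ and $u_\ell<1$. Round this coordinate down and all the others up:

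$$
\zeta_\ell:=\lfloor u_\ell\rfloor=0,\qquad \zeta_i:=\lceil u_i\rceil\quad(i\ne\ell).
$$

The most significant digit in which $\zeta$ and $\beta$ differ is digit $\ell$, and $\zeta_\ell<\beta_\ell$. Thus $\sigma(\zeta)<b$ and $\zeta\in\mathcal K$.

Rounding leaves integer coordinates unchanged. So tight bounds stay tight, and so do tight covers $j>\ell$, which involve only coordinates with $u_i=\beta_i$.

It remains to consider a tight cover $j<\ell$, for which

$$
\sum_{i\in C_j}(1-u_i)=1 .
$$

The terms are nonnegative and include $1-u_\ell>0$, so every other term is less than $1$. For each $i\in C_j\setminus\{\ell\}$ we therefore have $u_i>0$, and hence $\zeta_i=1$. Since $\zeta_\ell=0$, we get $\sum_{i\in C_j}(1-\zeta_i)=1$. ∎

*Example 1.* For $b=38$, as in [7], the covers are $C_1=\{1,2,3,6\}$, $C_4=\{4,6\}$, and $C_5=\{5,6\}$. Covers $1$ and $4$ are tight for $u=(\tfrac34,\tfrac34,1,\tfrac12,0,\tfrac12)$. Here $\ell=6$, and the rounding gives $\zeta=(1,1,1,1,0,0)$, for which both are still tight.

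### 3.2. The convex hull.

**Theorem 3.2** ([7, Corollary 3.5]). *For every real $a>0$ and integer $b\ge1$, $\operatorname{conv}(\mathcal B)$ equals the set $\mathcal Q$ of points $(x,y,w,z,v)$ satisfying*

$$
\begin{aligned}
&y=\sigma(z),\qquad w=\sigma(v),\\
&\sum_{i\in C_j}v_i-|I_j|\,x\le0, && j\in N\setminus I,\\
&\sum_{i\in C_j}\Bigl(z_i-\frac{v_i}{a}\Bigr)+\frac{|I_j|}{a}\,x\le|I_j|, && j\in N\setminus I,\\
&v_i\ge0,\quad v_i\le az_i,\quad v_i\le x,\quad v_i\ge x+az_i-a, && i\in N.
\end{aligned}
\tag{3.2}
$$

*Proof.* Up to positive scaling, the inequalities of (3.2) are exactly the system (3.1) written for each of the two pairs

$$
(x,\ v)\qquad\text{and}\qquad(a-x,\ az-v).
$$

At the point $q(x,z)$ of (2.1), these pairs are $x\,(1,z)$ and $(a-x)(1,z)$.

We first show that $\operatorname{conv}(\mathcal B)\subseteq\mathcal Q$. For $j\notin I$ we have $\sum_{i\in C_j}2^{i-1}>b$, because $2^{j-1}>\sum_{i<j}2^{i-1}$. Hence every $z\in\mathcal K$ has a zero coordinate in $C_j$. So $(1,z)$ satisfies (3.1), as do its nonnegative multiples. Thus the convex set $\mathcal Q$ contains $\mathcal B$.

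For the reverse inclusion, note that the last line of (3.2) gives $0\le v_i\le x\le a$ and $0\le z_i\le1$, so $\mathcal Q$ is bounded. By (V), it suffices to show that each vertex $\bar q=(x,y,w,z,v)$ of $\mathcal Q$ lies in $\mathcal B$. There are two cases.

1. If $x>0$, the first pair of $\bar q$ is $x(1,u)$ with $u=v/x$. Take $\zeta$ from Proposition 3.1 and put $q':=q(a,\zeta)$. The pairs of $q'$ are $a(1,\zeta)$ and $(0,0)$.
2. If $x=0$, then $v=0$, and the second pair of $\bar q$ is $a(1,u)$ with $u=z$. Take $\zeta$ from Proposition 3.1 and put $q':=q(0,\zeta)$. The pairs of $q'$ are $(0,0)$ and $a(1,\zeta)$.

Since (3.1) is homogeneous, positive scaling preserves tightness, and all its inequalities are tight at $(0,0)$. In both cases, therefore, every constraint of (3.2) that is tight at $\bar q$ is tight at $q'$. By (V), $\bar q=q'\in\mathcal B$. ∎

*Remark 1.* Every inequality in the second and third lines of (3.2) defines a facet. To see this, eliminate $y$ and $w$. The set $\mathcal K$ contains $0$ and the $k$ unit vectors. For these choices of $\zeta$, the $2k+2$ points $(0,\zeta,0)$ and $(a,\zeta,a\zeta)$ are affinely independent, so the polytope is full dimensional in the $(x,z,v)$-space. For $j\notin I$, let $\chi$ be the incidence vector of $C_j$. Then $(1,\chi)$ violates only cover $j$ in (3.1), since $\chi_{j'}=0$ for every other $j'\notin I$. Hence $(a,\chi,a\chi)$ violates only inequality $j$ of the second line, and $(0,\chi,0)$ violates only inequality $j$ of the third. Both inequalities are irredundant and so define facets.

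## 4. General integer digits.

The rounding does not depend on total unimodularity. To illustrate this, we apply it to a setting where the inequalities can have large coefficients.

Let $\mu,\theta\in\mathbb Z^k$ satisfy $\mu_i\ge1$ and $0\le\theta_i\le\mu_i$ for all $i$. For $z\neq\theta$, let $\ell(z)$ be the largest index at which $z$ and $\theta$ differ. Let $\mathcal L$ consist of $\theta$ and all other integer points $z\in[0,\mu]$ with $z_{\ell(z)}<\theta_{\ell(z)}$. In this section $I:=\{i:\theta_i\ge1\}$, and $I_j$ and $C_j$ are formed from $I$ as before. Define affine functions recursively by

$$
d_j(z):=\theta_j-z_j+(\mu_j-\theta_j)\sum_{i\in I_j}d_i(z),\qquad j=k,k-1,\dots,1. \tag{4.1}
$$

When expanded, the inequalities $d_j\ge0$ are those of [6, Theorem 2]; see also [1, 3].

**Proposition 4.1.** $\operatorname{conv}(\mathcal L)=\{z\in[0,\mu]:\ d_j(z)\ge0,\ j\in N\}$.

*Proof.* All the $d_j$ vanish at $\theta$. For $z\ne\theta$ and $\ell=\ell(z)$, (4.1) gives

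$$
d_j(z)=0\quad(j>\ell),\qquad d_\ell(z)=\theta_\ell-z_\ell. \tag{4.2}
$$

If such a $z$ lies in $\mathcal L$, then $\ell\in I$ and $d_\ell(z)\ge1$. Downward induction then yields $d_j(z)\ge\mu_j-z_j\ge0$ for $j<\ell$. So the inequalities are valid.

Now let $u\ne\theta$ be a vertex of the right-hand side, and let $\ell=\ell(u)$. By (4.2), $d_\ell(u)=\theta_\ell-u_\ell>0$, so $\ell\in I$. Define $\zeta\in\mathcal L$ by

$$
\zeta_i:=\theta_i\quad(i>\ell),\qquad \zeta_\ell:=\lfloor u_\ell\rfloor,\qquad \zeta_i:=\mu_i\lceil u_i/\mu_i\rceil\quad(i<\ell).
$$

Bounds that are tight at $u$ are tight at $\zeta$, and $d_j(\zeta)=0$ for $j>\ell$. If $\theta_j=\mu_j$, then $d_j\ge0$ is itself a bound. It remains to consider $j<\ell$ with $\theta_j<\mu_j$ and $d_j(u)=0$.

In this case $u_j=\theta_j+(\mu_j-\theta_j)s$, where $s:=\sum_{i\in I_j}d_i(u)\ge d_\ell(u)>0$. Hence $u_j>0$, and $u_j\le\mu_j$ gives $s\le1$. It follows that $0<\theta_\ell-u_\ell\le1$, so $\zeta_\ell=\theta_\ell-1$ and $d_\ell(\zeta)=1$. For $i\in I_j$ with $i<\ell$, we have

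$$
\theta_i-u_i\le d_i(u)\le s-d_\ell(u)<1,
$$

so $u_i>0$. Thus $\zeta_i=\mu_i$ for all $i\in C_j$ with $i<\ell$. Taking these indices in decreasing order, (4.1) gives $d_i(\zeta)=\theta_i-\mu_i+(\mu_i-\theta_i)\cdot1=0$. In particular, $d_j(\zeta)=0$.

Every constraint tight at $u$ is therefore tight at $\zeta$. By (V), $u=\zeta\in\mathcal L$, and the result follows. ∎

## 5. Conclusion.

The description of $\operatorname{conv}(\mathcal B)$ comes down to one property of binary numbers: every cover that involves a fractional coordinate also contains the most significant position at which the point differs from the digits of $b$. Rounding down at that position and up elsewhere preserves all tight constraints at once. The continuous variable needs no separate convexification, since moving it to an endpoint of $[0,a]$, with $v=xz$, makes one of the two copies of the system entirely tight.
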